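# Directionwise Optimality and the Limits of Power Enhancement for Frobenius Tests of High-Dimensional Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing independence of $p$ Gaussian variables from $n$ observations, with $p/n\to\gamma$, against dense alternatives of strength $\omega$ whose direction is drawn from the Gaussian Orthogonal Ensemble (GOE). The corrected Frobenius test is known to maximize the limiting power averaged over directions. We determine how nearly it, or any competitor, can be most powerful at each direction separately, among tests that ignore the labels and units of the variables. The directions at which the Frobenius test falls short of the best such test by a given amount have probability $p^{-(2+o(1))n/\omega^2}$. Adding a scan over blocks of at most $k$ variables reduces this to $p^{-(k+1+o(1))n/\omega^2}$, and we also find the second term of each exponent. The case $k=2$ is the familiar largest-correlation screen. The improvement stops at a slowly growing order $k$. The smallest probability that an invariant test can achieve is $\exp\{-(c+o(1))\,n(\log p)^{4/3}(\log\log p)^{-2/3}\}$, with $c$ explicit, and a single scan-enhanced Frobenius test achieves it at every strength.

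## 1. Introduction

Two kinds of statistic are commonly used to test independence in high dimension. Quadratic statistics add up squared sample covariances or correlations (Schott, 2005; Chen, Zhang and Zhong, 2010; Cai and Ma, 2013). Maximum statistics use the largest correlation (Jiang, 2004). The two are often combined (Fan, Liao and Yao, 2015; Feng et al., 2022), because the combination is consistent against both dense and sparse departures. This argument does not say whether the maximum is the right supplement to the quadratic statistic, or what should be added next. Consistency alone gives no stopping rule, since in sufficiently high dimension every test can be enhanced (Kock and Preinerstorfer, 2019).

Hansen, Ploberger and Tong (2026), henceforth HPT, supply an experiment in which such comparisons can be made. They draw the direction $H$ of a dense alternative from the GOE and prove that the corrected Frobenius test maximizes limiting average power. They also prove rigidity: a competitor that loses nothing on the typical directions can gain only on a set of vanishing GOE probability.

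Their feasible test is unchanged when the variables are relabeled or multiplied by nonzero constants, and so is the largest absolute correlation. We call tests with this property invariant. At each direction there is a most powerful invariant test, which may be designed with full knowledge of $H$. This suggests a question that average power leaves open: *on how small a set of directions can one test fail to be most powerful invariant, and which test does best?* We answer it with exact constants.

The first contribution is the exact size of the exceptional set for the Frobenius test and for each of its block-scan enhancements (Theorem 2). Each additional order of scan multiplies the probability of that set by $p^{-(1+o(1))n/\omega^2}$. This gives an optimality property of the sum-and-maximum test. Given that the Frobenius test can be improved at $H$, adding the largest-correlation screen yields the best possible invariant power at $H$, with overwhelming conditional probability (Corollary 1).

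The second contribution is a limit to enhancement (Theorem 3). Scanning helps up to an explicit order $\kappa_n\asymp(\log p)^{1/3}(\log\log p)^{-2/3}$. No invariant test of any form has a better leading exponent than the scan of that order. Both contributions rest on a formula for the invariant power envelope that remains valid far into the tail of the GOE (Theorem 1).

The closest earlier quantitative result is due to Kock and Preinerstorfer (2024, Proposition 5.2). In the $d$-dimensional Gaussian sequence model, they show that a fixed test beats the chi-square test by $\epsilon$ on at most a fraction $2\exp\{-\epsilon^2(d-1)/(2r^2)\}$ of the sphere of radius $r$. At our scaling, $d\asymp n^2$ and $r^2\asymp n$, this is an upper bound of order $e^{-cn}$. Their competitor need not be invariant. Ours is invariant but may depend on the direction, and we obtain matching upper and lower bounds at faster speeds. The idea of applying concentration of measure to this kind of question is theirs.

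Other ingredients also have precedents. Scan tests and second moments truncated on sub-blocks are used by Butucea and Ingster (2013) and Arias-Castro and Verzelen (2014). Power limits of the form $\alpha+(1-\alpha)\Phi(\cdot)$ for very sparse signals appear in Ingster and Suslina (2003). Detection thresholds for correlated subsets and for arbitrary planted subgraphs are given by Arias-Castro, Bubeck and Lugosi (2012) and Elimelech and Huleihel (2025). Wu, Xu and Yu (2023) show that a weak, relabeled copy of a known Gaussian matrix cannot be recognized in additive noise. Lemma A.1 below is a counterpart for sample covariances that also permits arbitrary small perturbations.

Section 2 defines the tests, Section 3 derives the envelope, and Section 4 states the main results. Section 5 discusses their scope. Complete proofs are in Appendices A–C.

## 2. Dense alternatives and invariant tests

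Let $X$ be a $p\times n$ matrix with independent $N_p(0,\Sigma)$ columns. Write $X_i$ for its $i$th row and $X_S$ for the rows in $S$. The null hypothesis is that $\Sigma$ is diagonal.

**Assumption 1.** $p/n\to\gamma\in(0,\infty)$. The level $\alpha\in(0,1)$ and the strength $\omega>0$ are fixed.

This assumption is maintained throughout.

### 2.1. The GOE path

Under the GOE law $Q_n$, the symmetric matrix $H$ has independent entries $H_{ij}\sim N(0,1)$ for $i<j$ and $H_{ii}\sim N(0,2)$. Following HPT, the alternative in direction $H$ is
$$\Sigma_\omega(H)=(I+A+A^2)^{-1},\qquad A=\omega H/n .$$
Let $\beta_n(\varphi,H)$ be the power of a test $\varphi$ at this alternative. Put
$$\ell=\log p,\qquad \sigma=\omega/\sqrt n,\qquad s=\omega^2\gamma/2,\qquad \beta^*=\Phi(s-z_{1-\alpha}).$$
HPT show that $\beta^*$ is the largest limiting $Q_n$-average power at level $\alpha$.

An *array* is a symmetric $p\times p$ matrix with zero diagonal. For arrays, write $\langle a,b\rangle=\sum_{i<j}a_{ij}b_{ij}$ and $|a|^2=\langle a,a\rangle$. The array $a_S$ retains the entries of $a$ with both indices in $S$. Let $P_a$ be the sample law when $\Sigma=I+a/\sqrt n$, with expectation $\mathbb E_a$ and likelihood ratio $L_a=dP_a/dP_0$.

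### 2.2. The Frobenius test and its scan enhancements

Let $u_i=X_i/\|X_i\|$, and let $Y$ be the array of scaled sample correlations $Y_{ij}=\sqrt n\,u_i'u_j$. The studentized corrected Frobenius statistic of HPT is
$$T_n=\frac{n^2}{\sqrt{p(p-1)n(n-1)}}\sum_{i<j}D_{ij},\qquad D_{ij}=(u_i'u_j)^2-\sum_t u_{it}^2u_{jt}^2 .$$
Let $x_j$ be the upper $p^{-j}/\ell$ quantile of the chi-square law with $\binom j2$ degrees of freedom. For $1\le k\le\ell$, define
$$\varphi_{n,k}=1\big\{T_n>z_{1-\alpha},\ \text{ or }\ |Y_S|^2>x_{|S|}\text{ for some $S$ with }2\le|S|\le k\big\}.$$
Thus $\varphi_{n,1}$ is the Frobenius test, and $\varphi_{n,2}$ adds a screen on the largest absolute correlation. All these tests have size $\alpha+o(1)$ by Lemma B.1.

### 2.3. Exceptional directions

A test is *invariant* if $\varphi(gX)=\varphi(X)$ whenever $g$ is a permutation matrix times a nonsingular diagonal matrix. Its rejection probability is then constant over the null. Each $\varphi_{n,k}$ is invariant. The invariant envelope is
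$$\bar\beta_n(H)=\sup\{\beta_n(\psi,H):\psi\text{ invariant},\ \mathbb E_0\psi\le\alpha\}.$$
Fix a tolerance $0<\epsilon<1-\beta^*$ and put $\bar\epsilon=\epsilon/(1-\beta^*)$. The *exceptional set* of $\varphi$ and its exponent are
$$\mathcal E_n(\varphi,\epsilon)=\{H:\bar\beta_n(H)-\beta_n(\varphi,H)>\epsilon\},\qquad \mathcal I_n(\varphi,\epsilon)=-\log Q_n\{\mathcal E_n(\varphi,\epsilon)\}.$$
A larger exponent is better, and a uniformly most powerful invariant test would have $\mathcal I_n=\infty$. A sequence $\varphi_n$ has asymptotic level $\alpha$ if $\limsup_n\mathbb E_0\varphi_n\le\alpha$.

## 3. Orbit likelihood and the invariant envelope

Define the typical directions and their enlargements by
$$\mathcal B_n=\Big\{H:\|H\|_{\rm op}\le3\sqrt p,\ \ \max_{i,j}|H_{ij}|\le\ell,\ \ |p^{-2}\operatorname{tr}H^2-1|\le n^{-1/4}\Big\},$$
$$\mathcal B_n(r)=\{H_0-\Theta/\sigma:\ H_0\in\mathcal B_n,\ \Theta=\Theta',\ \|\Theta\|_F^2\le2r^2\}.$$
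Standard GOE bounds give $Q_n(\mathcal B_n)\to1$. For large $n$, every $r\ge0$ and every array $\theta$,
$$Q_n\{\mathcal B_n(r)^c\}\le e^{-nr^2/(2\omega^2)},\qquad Q_n(\mathcal B_n-\theta/\sigma)\ge\tfrac12e^{-n|\theta|^2/(2\omega^2)}. \tag{1}$$
Indeed, $Q_n$ is standard Gaussian for the norm $\|\cdot\|_F/\sqrt2$, so the first bound follows from Gaussian isoperimetry (Borell, 1975). The second follows from the Gaussian shift formula, the symmetry $\mathcal B_n=-\mathcal B_n$, and $\cosh\ge1$.

A *pattern* is a pair $(V,\theta)$ with $|V|\le2\ell^6$, $\theta=\theta_V$ and $|\theta|\le\ell$. To $H=H_0-\Theta/\sigma\in\mathcal B_n(\ell)$ we attach the pattern
$$V=\Big\{i:\sum_{j\ne i}\Theta_{ij}^2>\ell^{-4}\Big\},\qquad\theta=(\Theta-\operatorname{diag}\Theta)_V .$$
Any representation of $H$ may be used.

Let $f(x)=e^{sx-s^2/2}$ and $\Lambda_n=\min\{f(T_n),M_n\}$. Here $M_n\to\infty$ so slowly that $M_n\le\log\ell$ and $\mathbb E_0\Lambda_n\to1$. Such a choice exists because $T_n\Rightarrow N(0,1)$ under $P_0$.

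**Proposition 1 (Reduction to a pattern).**

*(i) Uniformly over $H\in\mathcal B_n(\ell)$ with pattern $(V,\theta)$, and over invariant tests $\varphi$,*
$$\beta_n(\varphi,H)=\mathbb E_\theta[\varphi\Lambda_n]+o(1).$$

*(ii) Along any sequence of patterns, $\Lambda_n$ is uniformly integrable under $P_\theta$. Uniformly over patterns and events $C$ determined by $X_V$,*
$$\mathbb E_\theta[\Lambda_n1_C]=P_\theta(C)+o(1),\qquad\mathbb E_\theta[\Lambda_n\max(\varphi_{n,1},1_C)]=\beta^*+(1-\beta^*)P_\theta(C)+o(1).$$

An invariant test therefore sees the dense part of $H$ only through the Frobenius statistic. The remaining information lies in a few variables whose labels are hidden from it.

Let $Z$ be an array with independent $N(0,1)$ entries on the pairs in $V$, and put
$$\lambda_S(Z)=\langle\theta_S,Z\rangle+|\theta_S|^2/2 .$$
This approximates the log likelihood ratio of the block $X_S$ under $P_\theta$.

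**Theorem 1 (Invariant envelope).** *Uniformly over $H\in\mathcal B_n(\ell^{3/4})$ with pattern $(V,\theta)$,*
$$\bar\beta_n(H)=\beta^*+(1-\beta^*)\,\mathbb P\{\lambda_S(Z)>|S|\log p\text{ for some }S\subset V\}+o(1).$$

A block adds power exactly when its likelihood ratio exceeds $p^{|S|}$, which is roughly the number of places where it could be.

## 4. Exact exponents and the limits of enhancement

### 4.1. Scans of fixed order

**Theorem 2.** *For each fixed $k\ge1$,*
$$\mathcal I_n(\varphi_{n,k},\epsilon)=\frac n{2\omega^2}\Big\{\sqrt{2(k+1)\log p}+\Phi^{-1}(\bar\epsilon)+o(1)\Big\}^2 .$$

For $k=1$, the Frobenius test is within $\epsilon$ of every invariant competitor at once, outside a set of probability $p^{-(2+o(1))n/\omega^2}$. The tolerance affects only the second term of the exponent.

**Corollary 1 (Optimality of the largest-correlation screen).**

*(i) Every sequence of invariant tests $\varphi_n$ of asymptotic level $\alpha$ satisfies*
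$$-\log Q_n\{H:\beta_n(\varphi_n,H)>\beta_n(\varphi_{n,1},H)+\epsilon\}\ge\frac n{2\omega^2}\Big\{2\sqrt{\log p}+\Phi^{-1}(\bar\epsilon)+o(1)\Big\}^2,$$
*with equality for $\varphi_n=\varphi_{n,2}$.*

*(ii) For every $\epsilon'\in(0,1-\beta^*)$,*
$$Q_n\{\mathcal E_n(\varphi_{n,2},\epsilon')\mid\mathcal E_n(\varphi_{n,1},\epsilon)\}\le p^{-(1+o(1))n/\omega^2}.$$

For invariant competitors, part (i) gives the sharp rate in the gain-set conclusion of HPT's Theorem 3, and it needs no noninferiority premise.

### 4.2. The best possible exponent

Define
$$q=\Phi^{-1}\Big(\frac{1+\bar\epsilon}2\Big),\qquad\kappa_n=\left\{\frac{288\,q^2\log p}{(\log\log p)^2}\right\}^{1/3}.$$

**Theorem 3.**

*(i) Every sequence of invariant tests $\varphi_n$ of asymptotic level $\alpha$ satisfies*
$$\mathcal I_n(\varphi_n,\epsilon)\le\{1+o(1)\}\,\frac{n\kappa_n\log p}{\omega^2}.$$

*(ii) For every sequence of integers $1\le k_n\le\log p$,*
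$$\mathcal I_n(\varphi_{n,k_n},\epsilon)=\{1+o(1)\}\,\frac{n\log p}{\omega^2}\,\min(k_n+1,\kappa_n).$$

The optimal exponent is therefore asymptotic to
$$\frac{(288\,q^2)^{1/3}}{\omega^2}\cdot\frac{n(\log p)^{4/3}}{(\log\log p)^{2/3}} .$$
The test with $k_n=\lceil(\log p)^{1/3}\rceil$ attains it. This test depends on neither $\omega$ nor $\epsilon$.

### 4.3. Why enhancement stops

The following calculation is informal; Appendix C makes it precise. A pattern spread evenly over $m$ variables becomes visible when $|\theta|^2\approx2m\ell$. By (1), directions containing such a pattern have log probability about $-nm\ell/\omega^2$. A scan of order $k$ first misses patterns with $m=k+1$, which explains Theorem 2.

The test that attains the envelope knows the shape of the pattern and searches only for its location. A single test must also fit $\binom m2$ correlations. This costs about $\frac14m^2\log(\ell/m)$ in log likelihood, while the log likelihood ratio has standard deviation about $\sqrt{2m\ell}$. If the ratio of these two quantities is $t$, the largest loss of power is $(1-\beta^*)\{2\Phi(t/2)-1\}$. The loss equals $\epsilon$ when $t=2q$, that is, when $m\sim\kappa_n$.

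## 5. Discussion

Some restriction on the competitors is necessary. Without one, a test that knows $H$ has power tending to one at typical directions. We have used the symmetry that the feasible Frobenius test itself possesses.

The results concern Gaussian observations with known means, a fixed strength, and tolerances below $1-\beta^*$. Some remainders vanish only at logarithmic or iterated-logarithmic rates, and no finite-sample accuracy is claimed. Exhaustive scanning takes polynomial time for fixed $k$ but not for growing $k$. We do not know whether a polynomial-time test attains the exponent in Theorem 3.

## Appendix A. Proof of Proposition 1

Throughout the appendices, $\tilde O(x)$ denotes a quantity bounded by $C\ell^Cx$, and $N$ is standard normal. Inequalities are asserted for large $n$. Uniform statements are proved along arbitrary sequences. We use four known results.

**(F1)** Let $F_n=(np)^{-1}\sum_{t<t'}\{(X_{\cdot t}'X_{\cdot t'})^2-\|X_{\cdot t}\|^2-\|X_{\cdot t'}\|^2+p\}$. If $\|\Sigma-I\|_F^2\to\delta^2<\infty$, then $F_n\Rightarrow N(\delta^2/(2\gamma),1)$ (Cai and Ma, 2013, Proposition 2 and equations (8)–(9)).

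**(F2)** Under $P_0$, $T_n-F_n\to0$ in probability (HPT, Theorem 2(i)).

**(F3)** If $v_i$ are independent uniform signs and the arrays $G$ satisfy $|G|^2\to\tau^2>0$ and $\|G\|_{\rm op}\to0$, then $\sum_{i<j}G_{ij}v_iv_j\Rightarrow N(0,\tau^2)$ (de Jong, 1987).

**(F4)** A polynomial $R$ of degree at most two in such signs satisfies $\|R\|_m\le m\|R\|_2$ for integers $m\ge1$ (O'Donnell, 2014, Theorem 9.21).

### A.1. The orbit of the diffuse part

Let $H=H_0-\Theta/\sigma\in\mathcal B_n(\ell)$ have pattern $(V,\theta)$. Let $a$ be the off-diagonal part of $-\sigma H_0$ within $V^c$, and let $b$ be its part between $V$ and $V^c$. Put $c=\Theta-\operatorname{diag}\Theta-\theta$ and $\nu=a+b+c$. These arrays vanish within $V$. Define
$$[x]=\max\Big\{\max_{i,j\notin V}|x_{ij}|,\ \max_{j\notin V}\Big(\sum_{i\in V}x_{ij}^2\Big)^{1/2}\Big\}.$$
The definitions of $\mathcal B_n$ and $V$ give, for a constant $K$,
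$$\begin{gathered}\|a\|_{\rm op}\le K,\qquad|a|^2/p\to s,\qquad[a]+[b]=\tilde O(n^{-1/2}),\\ |b|=\tilde O(1),\qquad[c]\le\ell^{-2},\qquad|c|\le\ell .\end{gathered}\tag{2}$$
Let $g=(\pi,v)$ be a uniform signed permutation of $V^c$, acting trivially on $V$. Write $x^g_{ij}=v_iv_jx_{\pi(i)\pi(j)}$ and $\bar L=\mathbb E_gL_{\nu^g}$.

**Lemma A.1.** $\mathbb E_0\bar L^2\to e^{s^2}$.

*Proof.* Gaussian integration gives $\mathbb E_0\bar L^2=\mathbb E_g\det(I-\nu\nu^g/n)^{-n/2}$. Since $\|\nu\|_{\rm op}=\tilde O(1)$,
$$-\frac n2\log\det(I-\nu\nu^g/n)=\langle\nu,\nu^g\rangle+\frac{\operatorname{tr}\{(\nu\nu^g)^2\}}{4n}+\tilde O(n^{-1}).$$
Replacing $\nu$ by $a$ in the trace changes the trace by $\tilde O(\sqrt p)$, because $|b+c|=\tilde O(1)$. The right side is therefore $\xi+\zeta+R+o(1)$, uniformly in $g$, where
$$\xi=\langle a,a^g\rangle,\qquad\zeta=\frac{\operatorname{tr}\{(aa^g)^2\}}{4n},\qquad R=\langle\nu,\nu^g\rangle-\xi .$$

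*Step 1: the remainders.* The variable $\zeta$ is bounded, and
$$4n\zeta=\sum_{i,j,k,l}a_{ij}a_{\pi(j)\pi(k)}a_{kl}a_{\pi(l)\pi(i)}v_iv_jv_kv_l .$$
Only $O(p^4)$ terms of the square survive averaging over signs, and each is $\tilde O(n^{-4})$. Hence $\mathbb E\zeta^2\to0$.

For $x,y\in\{a,b,c\}$,
$$\langle x,y^g\rangle=\sum_{i<j;\ i,j\notin V}x_{ij}y_{\pi(i)\pi(j)}v_iv_j+\sum_{j\notin V}v_j\sum_{i\in V}x_{ij}y_{i\pi(j)} .$$
Given $\pi$, its $L^2$ norm is at most $\min([x]\,|y|,[y]\,|x|)$. By (2), this is $O(1/\ell)$ unless $x=y=a$. Expanding the exponential and using (F4) gives $\mathbb Ee^{t|R|}\to1$ for every fixed $t$.

*Step 2: the limit of $\xi$.* We have $\xi=\sum_{i<j}G_{ij}v_iv_j$ with $G_{ij}=a_{ij}a_{\pi(i)\pi(j)}$. Put $p'=p-|V|$. Then $\mathbb E|G|^2=|a|^4/\binom{p'}2\to2s^2$. A transposition in $\pi$ changes $|G|^2$ by $\tilde O(1/n)$. Exposing $\pi$ one value at a time therefore gives a martingale with increments $\tilde O(1/n)$, so $\operatorname{var}|G|^2=\tilde O(1/n)$.

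In $\operatorname{tr}G^4$, the terms with a repeated index total $\tilde O(1/n)$. The other terms have total mean
$$\frac{\{\operatorname{tr}a^4+\tilde O(n)\}^2}{p'(p'-1)(p'-2)(p'-3)}=\tilde O(n^{-2}).$$
Thus $\|G\|_{\rm op}\to0$ in probability. Applying (F3) conditionally on $\pi$ gives $\xi\Rightarrow N(0,2s^2)$.

*Step 3: exponential moments of $\xi$.* We use the standard decoupling device. Let $J$ be a uniform random subset of $V^c$. Then
$$\xi=2\,\mathbb E_J\sum_{i\in J}v_iW_{i\pi(i)},\qquad W_{il}=\sum_{j\in V^c\setminus J}a_{ij}v_ja_{\pi(j)l}.$$
Condition on $J$ and on $(\pi(j),v_j)_{j\notin J}$. This fixes $W$, and $\|W\|_{\rm op}\le K^2$, so every row of $W$ has squared norm at most $K^4$. The restriction of $\pi$ to $J$ remains a uniform bijection onto the unused labels. Choose $C_t$ with $\cosh(2tw)\le1+C_tw^2$ for $|w|\le K^2$. Conditionally,
$$\mathbb E\exp\Big\{2t\sum_{i\in J}v_iW_{i\pi(i)}\Big\}\le\mathbb E\prod_{i\in J}\{1+C_tW_{i\pi(i)}^2\}\le\sum_{m\le|J|}\binom{|J|}m\frac{(|J|-m)!}{|J|!}(C_tK^4)^m\le e^{C_tK^4}.$$
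By Jensen's inequality, $\mathbb Ee^{t\xi}$ is bounded for every fixed $t$.

The three steps show that $e^{\xi+\zeta+R}$ is uniformly integrable and converges in law to $e^{\sqrt2sN}$, whose mean is $e^{s^2}$. ∎

### A.2. Proof of Proposition 1(ii)

Let $T_n^V$ be $T_n$ with all pairs meeting $V$ deleted. Under $P_\theta$ it is independent of $X_V$ and has its null law.

Fix $i\in V$. Given $X_V$, the variables $D_{ij}$ with $j\notin V$ are independent, with mean zero and variance at most $2/n^2$. For $i,j\in V$, the population correlation is $\tilde O(n^{-1/2})$, so
$$\mathbb E_\theta|D_{ij}|\le\mathbb E_\theta(u_i'u_j)^2+\frac3{n+2}=\tilde O(1/n).$$
Hence $\mathbb E_\theta|T_n-T_n^V|=\tilde O(n^{-1/2})$, and the same holds under $P_0$. Put $\Lambda_n^V=\min\{f(T_n^V),M_n\}$. Since $\min(f,M_n)$ is $sM_n$-Lipschitz,
$$\mathbb E_0|\Lambda_n-\Lambda_n^V|+\mathbb E_\theta|\Lambda_n-\Lambda_n^V|\to0. \tag{3}$$
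Thus, under $P_\theta$, $\Lambda_n\Rightarrow f(N)$ and its mean tends to $1=\mathbb Ef(N)$. This gives uniform integrability. The two formulas follow by replacing $T_n$ with $T_n^V$ and using independence and $\mathbb E[f(N);N>z_{1-\alpha}]=\beta^*$. ∎

### A.3. Proof of Proposition 1(i)

On $\mathcal B_n(\ell)$ we have $\|A\|_F=O(1)$, while $\|A\|_{\rm op}$ and $\|\operatorname{diag}A\|_F$ are $\tilde O(n^{-1/2})$. The identity $\Sigma_\omega(H)=I-A+A^3\Sigma_\omega(H)$ gives
$$\Sigma_\omega(H)=I-\operatorname{diag}A+(\theta+\nu)/\sqrt n+\tilde O(1/n)$$
in Frobenius norm. The entries of $\omega H_0/n$ within $V$ have been absorbed in the remainder.

Put $B=(I+\theta/\sqrt n)^{1/2}$ and $\Delta=(I-\operatorname{diag}A)^{1/2}$. Both are within $\tilde O(n^{-1/2})$ of $I$ in Frobenius norm, and $\|\nu\|_{\rm op}=\tilde O(1)$. Multiplying out,
$$\|\Sigma_\omega(H)-\Delta B(I+\nu/\sqrt n)B\Delta\|_F=\tilde O(1/n).$$
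By Pinsker's inequality, the two sample laws are within $\tilde O(n^{-1/2})$ in total variation. An invariant test ignores $\Delta$, and $B$ commutes with the signed permutations of $V^c$. Therefore
$$\beta_n(\varphi,H)=\mathbb E_\nu\varphi(BX)+o(1)=\mathbb E_0[\varphi(BX)\bar L]+o(1). \tag{4}$$

Both $T_n$ and $F_n$ are invariant under signed permutations, so their joint law is the same under $P_\nu$ and under $\bar L\,dP_0$. Lemma A.1 and Cauchy–Schwarz transfer (F2) to this law. Since $\|\nu\|_F^2/n\to2s\gamma$, (F1) gives $T_n\Rightarrow N(s,1)$ under it. For fixed $M$ and $f_M=\min(f,M)$, expanding the square yields
$$\mathbb E_0\{\bar L-f_M(T_n)\}^2\to e^{s^2}-2\,\mathbb E[f(N)f_M(N)]+\mathbb Ef_M(N)^2=\mathbb E\{f(N)-f_M(N)\}^2 .$$
Also $\mathbb E_0|\Lambda_n-f_M(T_n)|\to1-\mathbb Ef_M(N)$. Letting $M\to\infty$ gives $\mathbb E_0|\bar L-\Lambda_n|\to0$.

By (3), we may replace $\bar L$ in (4) by $\Lambda_n^V$, which is unchanged by $X\mapsto BX$. The right side of (4) becomes $\mathbb E_\theta[\varphi\Lambda_n^V]+o(1)$. A second use of (3) completes the proof. ∎

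## Appendix B. Patterns and the proof of Theorem 1

Put $h=\ell-14\log\ell$, $\eta=\ell^{-2/5}$ and $\Omega=\{\max_{i<j}|Y_{ij}|\le\ell\}$.

**Lemma B.1 (Gaussian approximation).**

*(i) Under $P_\theta$, for a pattern $(V,\theta)$, there is a standard Gaussian array $Z$ on $V$ such that, with probability $1-o(1)$,*
$$|Y_V-\theta-Z|\le n^{-1/3},\qquad\big|\log L_\vartheta-\langle\vartheta,\theta+Z\rangle+|\vartheta|^2/2\big|\le n^{-1/3}$$
*simultaneously for all patterns $(V,\vartheta)$.*

*(ii) $P_0(\Omega)\to1$. For $2\le|S|\le\ell$ and every Borel set $C$,*
$$P_0(Y_S\in C,\ |Y_S|\le\ell^2)\le2\,\mathbb P(Z_S\in C),$$
*where $Z_S$ is a standard Gaussian array on $S$. Consequently $\mathbb E_0\varphi_{n,k}\to\alpha$ uniformly in $k\le\ell$.*

*Proof.* (i) Write $X_V=BX^0$, with $B$ as in A.3 restricted to $V$. By the Bartlett decomposition, $X^0(X^0)'=UU'$, where $U$ is lower triangular with independent entries, $U_{ii}^2\sim\chi^2_{n-i+1}$, and $Z_{ij}:=U_{ij}\sim N(0,1)$ for $i>j$. With probability $1-o(1)$, all $|Z_{ij}|$ and $|U_{ii}-\sqrt n|$ are at most $\ell$.

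On this event, $W=\sqrt n(X_VX_V'/n-I)$ has diagonal $\tilde O(1)$ and off-diagonal part $\theta+Z+\tilde O(n^{-1/2})$. This gives the first bound. The second follows from $\operatorname{tr}\vartheta=0$ and
$$\begin{aligned}\log L_\vartheta&=-\tfrac n2\log\det(I+\vartheta/\sqrt n)+\tfrac n2\operatorname{tr}\big[\{I-(I+\vartheta/\sqrt n)^{-1}\}(I+W/\sqrt n)\big]\\&=\tfrac12\operatorname{tr}(\vartheta W)-\tfrac14\operatorname{tr}\vartheta^2+\tilde O(n^{-1/2}).\end{aligned}$$

(ii) The spherical cap bound gives $P_0(|Y_{ij}|>\ell)\le2e^{-\ell^2/2}$, so $P_0(\Omega)\to1$. The null density of $Y_S$ is proportional to $\det(I+y/\sqrt n)^{(n-|S|-1)/2}$ (Muirhead, 1982, Section 5.1). On the ball $|y|\le\ell^2$, this function is $\{1+o(1)\}e^{-|y|^2/2}$ uniformly. The ball has Gaussian probability $1-o(1)$, so the normalizing constant is at most $1+o(1)$ times the Gaussian one. This proves the inequality.

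On $\Omega$ we have $|Y_S|\le\ell^2$ whenever $|S|\le\ell$. The scan therefore rejects with null probability at most $P_0(\Omega^c)+\sum_j\binom pj2p^{-j}/\ell\to0$. ∎

**Lemma B.2 (Truncated second moment).** *Let $\Pi$ be a prior on patterns with a common set $V$. Put $L^S=\int L_{\theta_S}\,d\Pi(\theta)$ and*
$$C=\{\log L^S>h|S|\text{ for some }S\subset V\},\qquad\rho=\int P_\theta(C)\,d\Pi(\theta).$$
*Invariant tests $\varphi_n$ of asymptotic level $\alpha$ satisfy*
$$\int\mathbb E_\theta[\varphi_n\Lambda_n]\,d\Pi(\theta)\le\beta^*+(1-\beta^*)\rho+o(1).$$

*Proof.* By Proposition 1(ii), the event $C$ contributes at most $\rho+o(1)$. Put $\Gamma=L^V1_{C^c}$, so that $\mathbb E_0\Gamma=1-\rho$. Let $\bar\Gamma$ be the average of its copies $\Gamma^\pi$ over all permutations of the $p$ rows. By invariance, $C^c$ contributes $\mathbb E_0[\varphi_n\Lambda_n\bar\Gamma]$.

The copy $\Gamma^\pi$ depends on a uniformly distributed set $V'$ of $|V|$ rows. Let $S=V\cap V'$. Under $P_0$, $\Gamma$ and $\Gamma^\pi$ are independent given $X_S$, and
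$$\mathbb E_0(\Gamma\mid X_S)\le L^S1\{L^S\le e^{h|S|}\}\le e^{h|S|}.$$
Thus $\mathbb E_0\Gamma\Gamma^\pi\le e^{h|S|}$, and $\mathbb E_0\Gamma\Gamma^\pi=(1-\rho)^2$ if $S$ is empty. Since $\mathbb P(|S|=j)\le(|V|^2/p)^j$,
$$\operatorname{var}_0\bar\Gamma\le\sum_{j\ge1}(|V|^2e^h/p)^j=O(\ell^{-2}).$$
As $\Lambda_n\le\log\ell$, the contribution of $C^c$ is $(1-\rho)\mathbb E_0[\varphi_n\Lambda_n]+o(1)$. Finally, the pointwise inequality $\{\Lambda_n-f(z_{1-\alpha})\}(\varphi_{n,1}-\varphi_n)\ge0$ gives $\mathbb E_0[\varphi_n\Lambda_n]\le\beta^*+o(1)$. ∎

Call a nonempty $S\subset V$ *heavy* if $|\theta_S|^2\ge2(1-\eta)|S|\ell$, and *light* otherwise. A heavy set has at least two elements.

**Lemma B.3.**

*(i) With probability $1-o(1)$, every light $S$ has $\lambda_S(Z)\le(1-\eta/2)|S|\ell$.*

*(ii) For any family $\mathcal F$ of heavy sets, any real $x$, and any $\tau\ge0$,*
$$\mathbb P\Big\{x<\max_{S\in\mathcal F}\frac{\lambda_S(Z)}{|S|}\le x+\tau\Big\}\le2\Phi\Big(\frac{\tau|\theta|}{4(1-\eta)\ell}\Big)-1 .$$

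*Proof.* (i) For a light set of size $j$, $\lambda_S(Z)$ is normal with mean at most $(1-\eta)j\ell$ and variance at most $2j\ell$. The bound fails with probability at most $\exp(-j\ell^{1/5}/16)$. There are at most $(2\ell^6)^j$ such sets, and the sum over $j\ge1$ tends to zero.

(ii) Shifting $Z$ by $t\theta/|\theta|$ increases $\lambda_S$ by $t|\theta_S|^2/|\theta|$. For $t=\tau|\theta|/\{2(1-\eta)\ell\}$, the increase is at least $\tau|S|$ for all heavy sets at once. The shift therefore carries $\{\max>x\}$ into $\{\max>x+\tau\}$. It changes the law of $Z$ by $2\Phi(t/2)-1$ in total variation. ∎

*Proof of Theorem 1.* Let $m_*$ be the maximum of $\lambda_S(Z)/|S|$ over heavy sets, with $m_*=-\infty$ if there are none. Since $|\theta|\le\ell^{3/4}$, Lemma B.3 shows that the probability in the theorem equals $\mathbb P(m_*>\ell+x\log\ell)+o(1)$ for every fixed real $x$.

For the upper bound, apply Proposition 1(i) and Lemma B.2 with a point mass at $\theta$. Lemmas B.1(i) and B.3(i) give $\rho\le\mathbb P(m_*>\ell-15\log\ell)+o(1)$.

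For the lower bound, consider the invariant test that rejects if $\varphi_{n,1}=1$ or if
$$\langle(\theta_S)^g,Y\rangle-|\theta_S|^2/2>|S|(\ell+8\log\ell)$$
for some heavy $S$ and some signed permutation $g$ of all $p$ labels. Heavy sets have at most $\sqrt\ell$ elements, and $\theta_S$ has at most $(2p)^{|S|}$ images. By Lemma B.1(ii) and the exponential Markov inequality, the added null rejection probability is at most
$$P_0(\Omega^c)+2\sum_{j\ge2}(2\ell^6)^j(2p)^j(p\ell^8)^{-j}\to0 .$$
By Proposition 1 and Lemma B.1(i), the power is at least $\beta^*+(1-\beta^*)\mathbb P(m_*>\ell+9\log\ell)-o(1)$. Multiplying the test by a constant tending to one makes its size at most $\alpha$. ∎

## Appendix C. Proofs for Section 4

### C.1. The scans have small exceptional sets

For $0<\delta<1$, Chernoff's bound gives $\mathbb P(\chi^2_d>x)\le\delta^{-d/2}e^{-(1-\delta)x/2}$. Taking $d=\binom j2$ and $\delta=j/(2\ell)$ yields
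$$x_j\le2j\ell+\tfrac12j^2\log(e^6\ell/j)+4\log\ell,\qquad2\le j\le\ell .$$
Since $j\log(e^6\ell/j)$ increases on this range,
$$\frac{x_j+1}2\le j(\ell+\tau_J)\quad\text{for }2\le j\le J\le\ell,\qquad\tau_J=\tfrac14J\log(e^6\ell/J)+2\log\ell .$$
By Lemma B.1(i), with $P_\theta$-probability $1-o(1)$, every $S\subset V$ satisfies
$$|Y_S|^2\ge2\langle\theta_S,Y\rangle-|\theta_S|^2\ge2\lambda_S(Z)-1 .$$
On this event, if $J\le k$, the test $\varphi_{n,k}$ rejects whenever a heavy set with $|S|\le J$ has $\lambda_S(Z)>|S|(\ell+\tau_J)$.

Now combine Proposition 1, Theorem 1 and Lemma B.3. For $r\le\ell^{3/4}$ and $1\le J\le k$, uniformly over $H\in\mathcal B_n(r)$,
$$\frac{\bar\beta_n(H)-\beta_n(\varphi_{n,k},H)}{1-\beta^*}\le2\Phi\Big(\frac{\tau_Jr}{4(1-\eta)\ell}\Big)-1+\sum_{S\text{ heavy},\,|S|>J}\mathbb P\{\lambda_S(Z)>|S|\ell\}+o(1). \tag{5}$$

*Fixed $k$.* Take $J=k$ and $r=\sqrt{2(k+1)\ell}+y$, with $y<\Phi^{-1}(\bar\epsilon)$ fixed. Then $\tau_Jr/\ell\to0$, and heavy sets have at most $k+1$ elements. If at most one heavy set has $k+1$ elements, the sum in (5) is at most
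$$\Phi\big(r/2-(k+1)\ell/r\big)=\Phi(y)+o(1).$$
If there are two such sets, $S$ and $S'$, then
$$|\theta_{S\cap S'}|^2\ge|\theta_S|^2+|\theta_{S'}|^2-r^2\ge(2k+1)\ell .$$
This forces $2\le|S\cap S'|\le k$. Since $x_j\le2k\ell+O(\log\ell)$ for $j\le k$, the scan then has power tending to one.

In either case the left side of (5) is at most $\Phi(y)+o(1)<\bar\epsilon$. The exceptional set thus avoids $\mathcal B_n(r)$, and (1) gives
$$\mathcal I_n(\varphi_{n,k},\epsilon)\ge\frac n{2\omega^2}\big\{\sqrt{2(k+1)\ell}+y\big\}^2 . \tag{6}$$

*Growing $k$.* Suppose $k_n\to\infty$. Fix $\delta\in(0,1)$, and take $J=\min(k_n,\kappa_n)$ and $r^2=2(1-\delta)J\ell$. No heavy set has more than $J$ elements. Moreover $\tau_J\le\tau_{\kappa_n}\sim\kappa_n(\log\ell)/6$, so
$$\frac{\tau_Jr}{4(1-\eta)\ell}\le\{1+o(1)\}\sqrt{1-\delta}\,\frac{\kappa_n^{3/2}\log\ell}{\sqrt{288\,\ell}}=\{1+o(1)\}\sqrt{1-\delta}\,q .$$
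Because $2\Phi(q)-1=\bar\epsilon$, the exceptional set again avoids $\mathcal B_n(r)$. Hence
$$\mathcal I_n(\varphi_{n,k_n},\epsilon)\ge(1-\delta)\frac{n\ell}{\omega^2}\min(k_n,\kappa_n). \tag{7}$$

### C.2. Balanced patterns

Let $V=\{1,\dots,m\}$ with $2\le m\le\ell^{1/3}$, and let $r=\sqrt{2m\ell}+y$ with $y$ fixed. Call $\theta=\theta_V$ *balanced* if $|\theta|=r$ and its $\binom m2$ entries are positive and within a factor $1.1$ of one another. For $S\subset V$ with $1\le|S|=j<m$,
$$\frac{|\theta_S|^2}{r^2-|\theta_S|^2}\le\frac{1.21\,j(j-1)}{(m-j)(m+j-1)}\le\frac{2j}{3(m-j)},\qquad\text{so}\qquad|\theta_S|^2\le\frac{2jr^2}{2m+1}.$$
We have $r^2=2m\ell\{1+O(\ell^{-1/2})\}$ and $\ell^{-1/2}\ll\eta\ll1/m$. Thus every nonempty proper subset of $V$ is light. By Theorem 1 and Lemma B.3(i),
$$\bar\beta_n(H)=\beta^*+(1-\beta^*)\Phi(y)+o(1), \tag{8}$$
uniformly over balanced $\theta$ and $H\in\mathcal B_n-\theta/\sigma$.

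We next show that a scan of order $k=m-1$ misses such a pattern. Let $\mathcal G$ be the event that $\Omega$ occurs and $\log L_{\theta_S}\le h|S|$ for all proper $S\subset V$. Under $P_\theta$, each $Y_{ij}$ with $\{i,j\}\not\subset V$ has its null law. Lemmas B.1 and B.3(i) therefore give $P_\theta(\mathcal G)\to1$.

Let $S$ be any set of labels with $2\le|S|\le k$. The likelihood ratio of $X_S$ is $L_{\theta_{S\cap V}}$, and $S\cap V\ne V$. Lemma B.1(ii) gives
$$P_\theta(|Y_S|^2>x_{|S|},\ \mathcal G)\le2e^{h|S\cap V|}p^{-|S|}/\ell .$$
The sum over all such $S$ is at most $(2/\ell)(1+e^h/p)^m(1+1/p)^p\to0$. Proposition 1, including its uniform integrability statement, now shows that $\beta_n(\varphi_{n,k},H)=\beta^*+o(1)$ on $\mathcal B_n-\theta/\sigma$.

If $y>\Phi^{-1}(\bar\epsilon)$, this whole translate is exceptional by (8). By (1), for fixed or growing $k$ with $k+1\le\ell^{1/3}$,
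$$\mathcal I_n(\varphi_{n,k},\epsilon)\le\frac n{2\omega^2}\big\{\sqrt{2(k+1)\ell}+y\big\}^2+\log2 . \tag{9}$$

*Proof of Theorem 2.* Let $y$ tend to $\Phi^{-1}(\bar\epsilon)$ from below in (6) and from above in (9). ∎

*Proof of Corollary 1.* An invariant test of asymptotic level $\alpha$ has power at most $\bar\beta_n(H)+o(1)$, uniformly in $H$. For each $\epsilon_1\in(0,\epsilon)$, its gain set therefore eventually lies in $\mathcal E_n(\varphi_{n,1},\epsilon_1)$. Theorem 2 with $\epsilon_1\uparrow\epsilon$ gives the inequality in (i).

For equality, take $m=2$ and $y>\Phi^{-1}(\bar\epsilon)$ above. Since $\sqrt{x_2}\le2\sqrt\ell+o(1)$, Proposition 1 and Lemma B.1(i) show that $\varphi_{n,2}$ gains at least $(1-\beta^*)\Phi(y)-o(1)$ throughout $\mathcal B_n-\theta/\sigma$. Apply (1) and let $y\downarrow\Phi^{-1}(\bar\epsilon)$.

Part (ii) follows by dividing the probabilities given by Theorem 2 for $k=2$ and $k=1$. ∎

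### C.3. No invariant test does better

*Proof of Theorem 3(i).* Fix $\delta>0$. In the construction of C.2 take
$$m=\lceil(1+\delta)\kappa_n\rceil,\qquad y=(1+\delta)^{3/2}q,\qquad d=\binom m2 .$$
The definition of $\kappa_n$ gives
$$\frac{d-1}2\log\frac{r^2}d\sim\frac{m^2\log\ell}6\sim2yr,\qquad d=o(r),\qquad\frac{r^2}2-hm=\{y+o(1)\}r . \tag{10}$$

*Step 1: a prior on shapes.* Let $\Pi$ be the law of $r\xi/|\xi|$, where $\xi$ is uniform on $[1,1.1]^d$. It is supported on balanced patterns. The cube has volume $10^{-d}$ and lies in the centered ball of radius $1.1\sqrt d$, whose volume is $e^{O(d)}$. Comparing cones shows that $\Pi$ has density at most $e^{O(d)}$ with respect to the uniform law on the sphere of radius $r$. We now bound $\rho$ in Lemma B.2.

*Step 2: proper subsets.* Markov's inequality gives $P_\theta(L^S>\ell^{2|S|}L_{\theta_S})\le\ell^{-2|S|}$. The sum of these bounds over nonempty $S\subset V$ tends to zero. Proper subsets are light, and $\eta\ell\gg\log\ell$. Lemmas B.1(i) and B.3(i) therefore show that, with $P_\theta$-probability $1-o(1)$, no proper $S$ has $\log L^S>h|S|$.

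*Step 3: the full set.* Let $U$ be uniform on the unit sphere of $\mathbb R^d$. Bounding $1-u^2$ by $2(1-u)$ in the density of $U_1$ gives, for $x>0$,
$$\mathbb Ee^{xU_1}\le e^x\,\frac{\Gamma(d/2)}{2\sqrt\pi}\Big(\frac2x\Big)^{(d-1)/2}\le e^x\Big(\frac dx\Big)^{(d-1)/2}.$$
Apply this with $x=r|\theta+Z|$, and write $N=\langle\theta,Z\rangle/r$. With probability $1-o(1)$ we have $|Z|^2\le2d$, and then
$$r^2/2\le x\le\tfrac12\{r^2+|\theta+Z|^2\}\le r^2+rN+d .$$
Lemma B.1(i), Step 1 and (10) now give, with $P_\theta$-probability $1-o(1)$,
$$\log L^V-hm\le\frac{r^2}2-hm+rN-\frac{d-1}2\log\frac{r^2}d+O(d)=r\{N-y+o(1)\}.$$
Together with Step 2, this proves $\rho\le\Phi(-y)+o(1)$.

*Step 4: conclusion.* By Lemma B.2, some balanced $\theta$, depending on $\varphi_n$, satisfies
$$\mathbb E_\theta[\varphi_n\Lambda_n]\le\beta^*+(1-\beta^*)\Phi(-y)+o(1).$$
Proposition 1(i) and (8) give, throughout $\mathcal B_n-\theta/\sigma$,
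$$\bar\beta_n(H)-\beta_n(\varphi_n,H)\ge(1-\beta^*)\{2\Phi(y)-1\}-o(1)>\epsilon,$$
because $y>q$. By (1), $\mathcal I_n(\varphi_n,\epsilon)\le\{1+\delta+o(1)\}n\kappa_n\ell/\omega^2$. Let $\delta\downarrow0$. ∎

*Proof of Theorem 3(ii).* The upper bound is (9) when $k_n+1\le\kappa_n$, and part (i) otherwise. For the lower bound, every subsequence has a further subsequence along which $k_n$ is constant or tends to infinity. Use (6) in the first case, and (7) with $\delta\downarrow0$ in the second. ∎

## References

Arias-Castro, E., Bubeck, S. and Lugosi, G. (2012). Detection of correlations. *Ann. Statist.* **40**, 412–435.

Arias-Castro, E. and Verzelen, N. (2014). Community detection in dense random networks. *Ann. Statist.* **42**, 940–969.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* **30**, 207–216.

Butucea, C. and Ingster, Yu. I. (2013). Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli* **19**, 2652–2688.

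Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* **19**, 2359–2388.

Chen, S. X., Zhang, L.-X. and Zhong, P.-S. (2010). Tests for high-dimensional covariance matrices. *J. Amer. Statist. Assoc.* **105**, 810–819.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* **75**, 261–277.

Elimelech, D. and Huleihel, W. (2025). Detecting arbitrary planted subgraphs in random graphs. arXiv:2503.19069.

Fan, J., Liao, Y. and Yao, J. (2015). Power enhancement in high-dimensional cross-sectional tests. *Econometrica* **83**, 1497–1541.

Feng, L., Jiang, T., Liu, B. and Xiong, W. (2022). Max-sum tests for cross-sectional independence of high-dimensional panel data. *Ann. Statist.* **50**, 1124–1143.

Hansen, P. R., Ploberger, W. and Tong, C. (2026). Local optimality and rigidity of Frobenius tests for dense high-dimensional covariance alternatives. arXiv:2609.27200.

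Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Jiang, T. (2004). The asymptotic distributions of the largest entries of sample correlation matrices. *Ann. Appl. Probab.* **14**, 865–880.

Kock, A. B. and Preinerstorfer, D. (2019). Power in high-dimensional testing problems. *Econometrica* **87**, 1055–1069.

Kock, A. B. and Preinerstorfer, D. (2024). Superconsistency of tests in high dimensions. *Econometric Theory* **40**. arXiv:2106.03700.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Schott, J. R. (2005). Testing for complete independence in high dimensions. *Biometrika* **92**, 951–956.

Wu, Y., Xu, J. and Yu, S. H. (2023). Testing correlation of unlabeled random graphs. *Ann. Appl. Probab.* **33**. arXiv:2008.10097.
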